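\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\So}{\mathcal{S}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title[The multilinear Birkhoff--Hopf theorem]{A short proof of the multilinear Birkhoff--Hopf~theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the multilinear Birkhoff--Hopf theorem of Gautier and Tudisco, including the optimality of the constants, for arbitrary pointed convex cones in real vector spaces. The linear theorem is proved along the way. The argument rests on one identity: for nonzero comparable $x$ and $y$ at Hilbert distance $d$, the number $\tanh(d/4)$ is the largest oscillation of $x$ relative to $x+ty$, $t>0$. It needs no reduction to matrices, no cross-ratio computation and no integration. For closed normal cones in Banach spaces, we then derive the multilinear Perron--Frobenius theorem, under the assumption that the matrix of contraction ratios has spectral radius less than one.
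\end{abstract}

\maketitle

\section{Introduction}

The Birkhoff--Hopf theorem says that the best Lipschitz constant of a cone-preserving linear map, in the Hilbert projective metric, is $\tanh(\Delta/4)$, where $\Delta$ is the projective diameter of the image of the cone. It goes back to Birkhoff \cite{Bir} and to Hopf \cite{Hopf}, who measured contraction by oscillation instead. The two points of view were connected and extended by Ostrowski \cite{Ost}, Bauer \cite{Bau}, Bushell \cite{Bus} and Eveson and Nussbaum \cite{EN}, among others. An account is given in \cite[Appendix~A]{LN}.

The theorem is a standard tool in Perron--Frobenius theory \cite{LN}, matrix scaling \cite{FL} and the study of decay of correlations \cite{Liv}. Gautier and Tudisco \cite[Theorem~3.4]{GT} extended it to weakly multilinear maps on products of cones, with one optimal constant for each variable, and applied it to systems of nonlinear eigenvalue equations. Their proof changes one variable at a time and quotes the linear theorem, both for the estimate and for its optimality. The linear theorem, which is also the one-variable case of their result, therefore carries the difficulty, and it is the part that we simplify.

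The closest earlier proofs follow three routes. The first studies the fractional linear map induced on a segment and bounds its derivative. This is Birkhoff's method. Liverani \cite{Liv} gives a very short version of it for the upper bound, and Eveson and Nussbaum \cite{EN} obtain the equality for arbitrary cones by reducing to two-dimensional cones and then to $2\times2$ matrices. The second route proves Hopf's oscillation inequality and passes to the metric by integration; see \cite{Ost,Bus} and the Finsler formulation in \cite{Nus}. The third optimizes a cross-ratio of four points. In this way Cohen and Fausti \cite[Theorem~2.6]{CF}, building on Dubois \cite{Dub}, prove for closed cones that $\tanh(d/4)$ itself is contracted, where $d$ is the Hilbert metric. Kritchevski \cite{Kri} proves the same estimate, and its optimality, for positive matrices. Other elementary proofs for matrices are in \cite{Cav,Car}.

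In this note we base the whole proof on the identity
\begin{equation}\label{eq:intro}
\tanh\big(\tfrac14 d(x,y)\big)=\max_{t>0}\,\omega\big(x/(x+ty)\big),
\end{equation}
where $x,y$ are nonzero comparable elements of a cone and $\omega$ is Hopf's oscillation. The computation behind \eqref{eq:intro} is the one that produces the constant in the classical proofs of Hopf's inequality. Our observation is that no other computation is needed. The oscillations in \eqref{eq:intro} obey Hopf's inequality for every $t$, so taking the maximum on both sides gives the contraction of $\tanh(d/4)$ at once. This replaces the integration of the second route and the cross-ratio optimization of the third. The same identity gives optimality. Apart from the arithmetic--geometric mean inequality, the analysis involved is the concavity of $\tanh$ on $[0,\infty)$ and the limit $\log(1+\varepsilon)/\varepsilon\to1$. The cones need not be closed, and infinite diameter requires no separate treatment.

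We have not seen \eqref{eq:intro} used in this way, but the surrounding steps are known. The derivation of Hopf's inequality and the small perturbation that recovers oscillation from distance are classical \cite{Ost,Bau,Bus}. The passage from $\tanh(d/4)$ to $d$ by concavity is in \cite{CF}, and the passage from one variable to several is that of \cite{GT}. We prove all of these steps, so that no result is taken from the literature.

Section~\ref{sec:cones} fixes the notation. Section~\ref{sec:BH} proves \eqref{eq:intro} and the main result, Theorem~\ref{thm:main}. Section~\ref{sec:PF}, which is not needed for the main result, derives the Perron--Frobenius theorem of \cite{GT}.

\section{Background on cones}\label{sec:cones}

A \emph{cone} in a real vector space $V$ is a subset $C$ that is stable under sums and nonnegative multiples and satisfies $C\cap(-C)=\{0\}$. We write $x\preceq y$ if $y-x\in C$. Two elements $x,y\in C$ are \emph{comparable}, written $x\sim y$, if $\alpha y\preceq x\preceq\beta y$ for some $\alpha,\beta>0$. This is an equivalence relation, its classes are the \emph{components} of $C$, and $\{0\}$ is one of them. A linear map from one cone into another preserves both $\preceq$ and $\sim$.

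\begin{definition}[Oscillation]
Let $z\in C\setminus\{0\}$. We say that $z$ \emph{dominates} $x\in V$ if $\alpha z\preceq x\preceq\beta z$ for some $\alpha,\beta\in\R$. In that case we put
\[
m(x/z)=\sup\{\alpha:\alpha z\preceq x\},\qquad M(x/z)=\inf\{\beta:x\preceq\beta z\},
\]
and we call $\omega(x/z)=M(x/z)-m(x/z)$ the oscillation of $x$ relative to $z$.
\end{definition}

Since $-z\notin C$, we have $m(x/z)\le M(x/z)$, and both are finite. For $p,q>0$ and $r\in\R$, the definition gives
\begin{equation}\label{eq:affine}
m\big((px+rz)/qz\big)=\frac{p\,m(x/z)+r}{q},\qquad
M\big((px+rz)/qz\big)=\frac{p\,M(x/z)+r}{q}.
\end{equation}
We will also use that
\begin{equation}\label{eq:strict}
x-\alpha z\sim z\sim\beta z-x\qquad\text{whenever }\alpha<m(x/z)\text{ and }\beta>M(x/z).
\end{equation}
Indeed, both vectors lie between $\varepsilon z$ and $(\beta-\alpha)z$ for small $\varepsilon>0$.

\begin{definition}[Hilbert metric and projective diameter]
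For nonzero $x\sim y$ in $C$, let
\[
d_C(x,y)=\log\frac{M(x/y)}{m(x/y)}=\log\big(M(x/y)M(y/x)\big),
\]
and let $d_C(0,0)=0$. For $S\subseteq C$, let
\[
\diam(S;C)=\sup\{d_C(x,y):x,y\in S,\ x\sim y\}.
\]
\end{definition}

On each component, $d_C$ is symmetric and is unchanged when its arguments are multiplied by positive scalars. It satisfies the triangle inequality because $M(x/z)\le M(x/y)M(y/z)$. As in \cite{GT}, distances are defined only between comparable elements, and $\tanh(\infty)=1$.

\section{Birkhoff--Hopf theorem for linear and weakly multilinear maps}\label{sec:BH}

\subsection{The contraction ratio of linear maps}

We begin with the identity announced in the introduction.

\begin{lemma}\label{lem:key}
If $x$ and $y$ are nonzero comparable elements of a cone $C$, then
\[
\tanh\big(\tfrac14 d_C(x,y)\big)=\max_{t>0}\,\omega\big(x/(x+ty)\big).
\]
\end{lemma}

\begin{proof}
Write $m=m(x/y)$, $M=M(x/y)$ and $z=x+ty$. For $c\ge0$ we have
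\[
\frac{c}{c+t}\,z-x=\frac{t}{c+t}\,(cy-x),
\]
so $x$ lies below, or above, $\frac{c}{c+t}z$ exactly when it lies below, or above, $cy$. Since $c/(c+t)$ is continuous and increasing in $c$, it follows that
\[
\omega(x/z)=\frac{M}{M+t}-\frac{m}{m+t}=\frac{M-m}{M+m+t+Mm/t}.
\]
The least value of $t+Mm/t$ is $2\sqrt{Mm}$. Hence the maximum over $t$ is
\[
\frac{M-m}{(\sqrt M+\sqrt m)^2}=\frac{\sqrt{M/m}-1}{\sqrt{M/m}+1}=\tanh\Big(\frac14\log\frac Mm\Big).\qedhere
\]
\end{proof}

\begin{theorem}[Linear Birkhoff--Hopf]\label{thm:linear}
Let $C\subseteq V$ and $\Gamma\subseteq W$ be cones, let $L\colon V\to W$ be linear with $L(C)\subseteq\Gamma$, and put $\tau=\tanh\big(\frac14\diam(L(C);\Gamma)\big)$. Then $\tau$ is the least $\lambda\ge0$ such that
\begin{equation}\label{eq:lip}
d_\Gamma(Lx,Ly)\le\lambda\,d_C(x,y)\qquad\text{for all }x\sim y\text{ in }C.
\end{equation}
\end{theorem}

\begin{proof}
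\emph{Oscillation.} Let $z\in C$ dominate $x$, with $Lz\ne0$. Take $\alpha<m(x/z)$ and $\beta>M(x/z)$, and set $a=x-\alpha z$ and $b=\beta z-x$. By \eqref{eq:strict}, $La$ and $Lb$ are nonzero and comparable. As $La=Lx-\alpha Lz$ and $La+Lb=(\beta-\alpha)Lz$, the rule \eqref{eq:affine} and Lemma~\ref{lem:key} give
\[
\omega(Lx/Lz)=(\beta-\alpha)\,\omega\big(La/(La+Lb)\big)\le(\beta-\alpha)\,\tau .
\]
Letting $\alpha\uparrow m(x/z)$ and $\beta\downarrow M(x/z)$, we obtain Hopf's inequality
\begin{equation}\label{eq:hopf}
\omega(Lx/Lz)\le\tau\,\omega(x/z).
\end{equation}

\emph{Distance.} Let $x\sim y$. We may assume $Lx\ne0$, since otherwise $Lx=Ly=0$. Put $z=x+ty$ in \eqref{eq:hopf} and maximize both sides over $t>0$. By Lemma~\ref{lem:key} and the concavity of $\tanh$ on $[0,\infty)$,
\begin{equation}\label{eq:tanh}
\tanh\big(\tfrac14d_\Gamma(Lx,Ly)\big)\le\tau\tanh\big(\tfrac14d_C(x,y)\big)\le\tanh\big(\tfrac{\tau}{4}\,d_C(x,y)\big).
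\end{equation}
Thus \eqref{eq:lip} holds with $\lambda=\tau$.

\emph{Optimality.} Suppose that $\lambda\ge0$ satisfies \eqref{eq:lip}. Let $a,b\in C$ have nonzero comparable images, and let $z=a+tb$ with $t>0$. For $\varepsilon>0$ we have $z\preceq z+\varepsilon a\preceq(1+\varepsilon)z$. Hence, by \eqref{eq:affine} and \eqref{eq:lip},
\[
\log\frac{1+\varepsilon M(La/Lz)}{1+\varepsilon\, m(La/Lz)}=d_\Gamma(Lz+\varepsilon La,Lz)\le\lambda\log(1+\varepsilon).
\]
Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $\omega\big(La/(La+tLb)\big)\le\lambda$. By Lemma~\ref{lem:key}, the maximum over $t$ gives $\tanh\big(\frac14d_\Gamma(La,Lb)\big)\le\lambda$. The supremum over $a$ and $b$ gives $\tau\le\lambda$.
\end{proof}

\subsection{The contraction ratios of weakly multilinear maps}

Let $C_i\subseteq V_i$, $i=1,\dots,\nu$, and $\Gamma\subseteq W$ be cones, and put $\V=V_1\times\dots\times V_\nu$ and $\Co=C_1\times\dots\times C_\nu$. Two points $x,y$ of the cone $\Co$ are comparable exactly when $x_i\sim y_i$ for all $i$. For $f\colon\V\to W$ and $z\in\V$, the $i$-th partial map of $f$ at $z$ is
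\[
f|_z^i\colon V_i\to W,\qquad f|_z^i(v)=f(z_1,\dots,z_{i-1},v,z_{i+1},\dots,z_\nu).
\]
The next two notions are those of \cite{GT}.

\begin{definition}[Weakly multilinear map]
A map $f\colon\V\to W$ is weakly multilinear if it is a multilinear function of some nonempty subset of its variables and does not depend on the others.
\end{definition}

\begin{definition}[Mode-$i$ contraction ratio]
For a weakly multilinear $f$ with $f(\Co)\subseteq\Gamma$, let
\[
\kappa_i(f)=\sup_{z\in\Co}\,\tanh\big(\tfrac14\diam(f|_z^i(C_i);\Gamma)\big).
\]
\end{definition}

We can now prove \cite[Theorem~3.4]{GT}.

\begin{theorem}[Multilinear Birkhoff--Hopf]\label{thm:main}
Let $f\colon\V\to W$ be weakly multilinear with $f(\Co)\subseteq\Gamma$. A vector $\lambda\in\R_+^\nu$ satisfies
\begin{equation}\label{eq:multi}
d_\Gamma(f(x),f(y))\le\sum_{i=1}^\nu\lambda_i\,d_{C_i}(x_i,y_i)\qquad\text{for all }x\sim y\text{ in }\Co
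\end{equation}
if and only if $\lambda_i\ge\kappa_i(f)$ for every $i$. In particular, $(\kappa_1(f),\dots,\kappa_\nu(f))$ belongs to the set of such vectors and is its infimum in the componentwise order.
\end{theorem}

\begin{proof}
For $z\in\Co$, the partial map $f|_z^i$ sends $C_i$ into $\Gamma$ and is linear or constant. It therefore preserves comparability, and its least Lipschitz constant on comparable pairs is $\tanh\big(\frac14\diam(f|_z^i(C_i);\Gamma)\big)$. This is Theorem~\ref{thm:linear} for a linear map, and both numbers vanish for a constant map. So $\lambda_i\ge\kappa_i(f)$ holds exactly when $f|_z^i$ is $\lambda_i$-Lipschitz for every $z\in\Co$.

The latter condition is \eqref{eq:multi} restricted to pairs that differ only in the $i$-th coordinate. Conversely, if it holds for every $i$, we pass from $x$ to $y$ one coordinate at a time, and the triangle inequality gives \eqref{eq:multi}.
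\end{proof}

\begin{remark}
The first inequality in \eqref{eq:tanh} is the estimate of Cohen and Fausti \cite[Theorem~2.6]{CF}, obtained here without assuming that the cones are closed. Using it for each change of coordinate gives, for $x\sim y$ in $\Co$,
\[
d_\Gamma(f(x),f(y))\le 4\sum_{i=1}^\nu\operatorname{artanh}\Big(\kappa_i(f)\tanh\big(\tfrac14d_{C_i}(x_i,y_i)\big)\Big).
\]
Unlike the bound in \eqref{eq:multi}, this one stays bounded as $x$ and $y$ move apart, provided that every $\kappa_i(f)$ is less than one.
\end{remark}

\section{Perron--Frobenius theorem for weakly multilinear maps}\label{sec:PF}

From now on, each $V_i$ is a Banach space and each $C_i$ is closed and \emph{normal}, meaning that $0\preceq x\preceq y$ implies $\|x\|\le c\|y\|$ for a fixed constant $c$. We fix a component $P_i\ne\{0\}$ of $C_i$ and a norm-continuous function $\varphi_i\colon P_i\to(0,\infty)$ with $\varphi_i(\alpha x)=\alpha\varphi_i(x)$ for $\alpha>0$. We put
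\[
S_i=\{x\in P_i:\varphi_i(x)=1\},\qquad \Po=P_1\times\dots\times P_\nu,\qquad \So=S_1\times\dots\times S_\nu .
\]
Closedness gives $m(x/y)y\preceq x\preceq M(x/y)y$ on $P_i$. Hence points of $S_i$ at distance zero are proportional, and so equal. Thus $d_{C_i}$ is a metric on $S_i$.

\subsection{Convergence in the Hilbert metric}

We need the classical completeness of this metric \cite{Bir,Tho,LN}, in the following form.

\begin{lemma}\label{lem:complete}
A sequence $(x_n)_{n\ge0}$ in $S_i$ with $\sum_n d_{C_i}(x_n,x_{n+1})<\infty$ converges to a point of $S_i$, both for $d_{C_i}$ and in norm.
\end{lemma}

\begin{proof}
Choose summable numbers $\varepsilon_n>d_{C_i}(x_n,x_{n+1})$ and let $t_n=\sum_{k\ge n}\varepsilon_k$. Rescaling successively, we find positive multiples $y_n$ of $x_n$ with $y_n\preceq y_{n+1}\preceq e^{\varepsilon_n}y_n$. For $k\ge n$ we then have
\[
y_n\preceq y_k\preceq e^{t_n}y_n,\qquad\text{so}\qquad 0\preceq y_k-y_n\preceq(e^{t_n}-1)e^{t_0}y_0 .
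\]
By normality, $(y_n)$ converges in norm to some $y$, and by closedness $y_n\preceq y\preceq e^{t_n}y_n$. Hence $y\in P_i$ and $d_{C_i}(y_n,y)\le t_n\to0$. Therefore $x_n=y_n/\varphi_i(y_n)$ tends to $y/\varphi_i(y)$ in both senses.
\end{proof}

\subsection{Existence, uniqueness and the power sequence}

Let $f_i\colon\V\to V_i$ be weakly multilinear with $f_i(\Po)\subseteq P_i$, for $i=1,\dots,\nu$. Each set $P_j\cup\{0\}$ is a cone, and by \eqref{eq:strict} its Hilbert metric agrees with $d_{C_j}$ on $P_j$. The map $f_i$ sends the product of these cones into $P_i\cup\{0\}$, because a zero coordinate either makes $f_i$ vanish or does not affect it. Let $A$ be the matrix with entries $A_{ij}=\kappa_j(f_i)$, computed with respect to these cones, and let $\rho(A)$ be its spectral radius. The following result is \cite[Theorem~4.6]{GT}. Its proof is the usual contraction argument with a matrix in place of the Lipschitz constant, an idea due to Perov \cite{Per}.

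\begin{theorem}[Multilinear Perron--Frobenius]\label{thm:PF}
In the setting of this section, suppose that $\rho(A)<1$. Then the system
\[
f_i(x)=\lambda_ix_i,\qquad i=1,\dots,\nu,
\]
has exactly one solution $(x^\star,\lambda)\in\So\times\R_+^\nu$, and every $\lambda_i$ is positive. For any $x^{(0)}\in\So$, the sequence defined by $x_i^{(n+1)}=f_i(x^{(n)})/\varphi_i(f_i(x^{(n)}))$ converges to $x^\star$, in norm and in the Hilbert metric of each factor. If $w$ is a nonnegative row vector with $wA=\rho(A)w$, there is $\gamma>0$ such that
\[
w_i\,d_{C_i}(x_i^{(n+1)},x_i^\star)\le\gamma\,\rho(A)^n\qquad\text{for all }i\text{ and all }n\ge0 .
\]
\end{theorem}

\begin{proof}
Define $g\colon\So\to\So$ by $g(x)_i=f_i(x)/\varphi_i(f_i(x))$. The solutions of the system in $\So$ are the fixed points of $g$, with $\lambda_i=\varphi_i(f_i(x))>0$. Let $\delta(x,y)$ be the column vector with entries $d_{C_i}(x_i,y_i)$. By Theorem~\ref{thm:main}, we have $\delta(g(x),g(y))\le A\,\delta(x,y)$ componentwise.

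It follows that $\delta(x^{(n)},x^{(n+1)})\le A^n\delta(x^{(0)},x^{(1)})$, which is summable because $\rho(A)<1$. By Lemma~\ref{lem:complete}, $x^{(n)}$ converges to some $x^\star\in\So$, and $g(x^\star)=x^\star$ since $g$ is continuous for $\delta$. Any fixed point $y$ satisfies $\delta(y,x^\star)\le A^n\delta(y,x^\star)\to0$, so $y=x^\star$. Finally,
\[
w\,\delta(x^{(n+1)},x^\star)\le wA^n\delta(x^{(1)},x^\star)=\rho(A)^n\,w\,\delta(x^{(1)},x^\star),
\]
and we may take $\gamma=1+w\,\delta(x^{(1)},x^\star)$.
\end{proof}

\end{document}
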